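# Online Policy Updating with Analog Aggregation: Optimal Convergence Time for Wireless Edge Learning under Fading

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study federated learning in which mobile devices send local models over a fading multiple access channel under long-term transmit power limits, and the edge server takes the noisy superposition as the global model. The known bounds on the accumulated training loss, due to Wang, Liang, Dong, Boudreau, and Abou-Zeid, contain the accumulated variation of the optimal model. This variation grows linearly in time whenever the optimal model responds to the channel, and the bounds then do not vanish. We remove it with Online Policy Updating with Analog Aggregation (OPUAA), in which each device learns a map from channel states to models and never exceeds its accumulated power budget. Under the assumptions of Wang et al., a variant with loss sharing reaches an $\mathcal O(\epsilon)$ optimality gap in dimension $d$ after $\epsilon^{-2}+\epsilon^{-d/2}/\ln(1/\epsilon)$ iterations, and we prove that this order is optimal. For logistic regression, $\epsilon^{-2}$ iterations suffice. With Gaussian noise and arbitrary fading that is independent across devices, the gap to the exact optimum after $T$ iterations is $\mathcal O(1/\sqrt T)$ in every fixed dimension. A transient exponential in $d$ is unavoidable for heterogeneous data, and it is absent for identically distributed data.**

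***Index Terms*—Federated learning, over-the-air computation, long-term constraint, channel-adaptive policy, minimax lower bound**

## I. Introduction

Analog aggregation lets many devices upload their models at once, since the wireless channel adds the transmitted signals. It also ties learning to communication. The power needed to send a model depends on both the model and the channel, so a power-limited device should choose its model with the current channel in view.

Wang et al. [1] formulated this coupling as the minimization of accumulated training loss under individual long-term power constraints, with independent and identically distributed (i.i.d.) channel states and data batches. For $T\ge\epsilon^{-2}$, their OMUAA algorithm has optimality gap $\mathcal O((1+\rho^2+\Pi_T\rho)\epsilon)$. Here $\rho$ bounds the noise and $\Pi_T=\sum_{t\le T}\mathbb E\|\mathbf x_t^\star-\mathbf x_{t+1}^\star\|$ is the accumulated variation of the optimal model. The power violation is $\mathcal O(\epsilon)$ for $T\ge\epsilon^{-3}$. Their OMUAA-DR variant shortens the latter time to $\epsilon^{-1}$, but adds the accumulated constraint variation $\Theta_T$ to the gap.

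These results leave convergence under fading open. The optimal models $\mathbf x_t^\star$ are i.i.d., so $\Pi_T/T$ is a positive constant unless they are deterministic. Theorems 1 and 3 of [1] both contain the terms
$$\frac{D^2\alpha}{2}+\frac{2R\Pi_T}{\alpha T}\ \ge\ 2D\sqrt{R\Pi_T/T},$$
where $D$ bounds the gradients and $R$ bounds the models. No step size $\alpha$ makes them vanish. Comparing with a fixed model instead does not help: under Rayleigh fading, every fixed nonzero model needs infinite average power.

Three difficulties stand in the way. First, a device must act well in a channel state that it has never seen. Second, one deep fade can exhaust its budget. Third, its best response to a channel state depends on the losses of the other devices. Our contributions are the following:

- We propose OPUAA, which satisfies the power constraints at every time on every sample path. For identically distributed data and independent channels, its gap to the exact optimum is at most $4DR/\sqrt T$, whatever the dimension, fading distribution, and noise level (Theorem 1 and Corollary 1).
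- For heterogeneous data we add loss sharing, obtaining OPUAA-LS. In the setting of [1], it has gap $\mathcal O(\epsilon)$, with no $\Pi_T$, no $\Theta_T$, and no violation, for $T\ge\epsilon^{-2}+\epsilon^{-d/2}/\ln(1/\epsilon)$. For logistic regression, $T\ge\epsilon^{-2}$ is enough (Theorem 2).
- With Gaussian noise of fixed variance and independent, possibly unbounded, fading, the gap of OPUAA-LS is at most $55DR/\sqrt T$ plus a lower-order term (Theorem 3).
- We prove that these orders cannot be improved (Theorem 4). In particular, for $d\ge5$ and general convex losses, no algorithm can drop $\Pi_T$ from the guarantee of [1] and keep its $\epsilon^{-2}$ convergence time.

Section II reviews earlier work and Section III states the problem. Sections IV and V treat OPUAA and OPUAA-LS. Section VI proves the lower bounds, and Section VII concludes.

## II. Related Work

### A. Federated Learning with Analog Aggregation

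Early designs [3], [4] optimize transmission separately from training. The joint formulation used here is from [1], which is the closest work. Its successor COMUDO [2] handles delayed information and hard power constraints. The dynamic regret of COMUDO is $\mathcal O(T^{(1+\max\{\mu,\omega\})/2})$, where $\mu$ and $\omega$ are growth exponents for the benchmark variation and the noise. This is again linear when the benchmark varies at a constant rate.

Other works send gradients or model differences to a server that stores the model. Among them, [5] obtains $\mathcal O(1/\sqrt T)$ stationarity under general fading, and [6] proves fundamental limits. There the power limit restricts the updates rather than the model, so the optimization problem differs from ours.

### B. Online Optimization with Long-Term Constraints

Online convex optimization with stochastic constraints achieves square-root regret against a fixed decision [7], [8]. Lyapunov optimization [9] and online allocation [10] compete with state-dependent policies, but use one decision maker who can minimize the whole per-slot objective. Exponential multipliers appear in [8], [11], [12]. We combine one with a floor and a transmission gate to handle unbounded power.

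### C. Team Decisions and Function Approximation

Our benchmark is a static team problem in the sense of Radner [13], and online learning of team decisions is studied in [14]. Using each observation to update the decision for every context is the idea of cross-learning [15]. We also use the analysis of composite mirror descent [16], the Bregman divergence argument of Carmon, Livni, and Yehudayoff [17], classical entropy bounds [18], [19], and quantization index modulation [20]. Our main lower bound uses an indexing argument of the kind found in [21].

## III. System Model and Problem Formulation

### A. Learning Objective

There are $N$ devices with weights $w^n>0$ that sum to one. Local models lie in $\mathcal X=[-x_{\max},x_{\max}]^d$, and $R=\sqrt d\,x_{\max}$. At iteration $t$, device $n$ draws a data batch with loss $f_t^n$. It also observes its channel $\mathbf h_t^n\in\mathbb C^d$, whose entries are nonzero. The following holds throughout.

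**Assumption 1.** Each $f_t^n:\mathbb R^d\to\mathbb R$ is convex and differentiable, satisfies $\|\nabla f_t^n\|\le D$, and has a finite mean $F^n$. The tuples $(f_t^1,\dots,f_t^N)$ are i.i.d. over $t$, as are the tuples $\mathbf h_t=(\mathbf h_t^1,\dots,\mathbf h_t^N)$. The two sequences are independent, and their distributions are unknown.

We write $f_t=\sum_nw^nf_t^n$. The global training loss is $F=\sum_nw^nF^n$.

### B. Over-the-Air Analog Aggregation

Device $n$ chooses $\mathbf x_t^n\in\mathcal X$ and sends it by channel inversion with a fixed power-scaling factor $\lambda$. As in [1], the server recovers and broadcasts
$$\hat{\mathbf x}_t=\mathbf x_t+\lambda\mathbf n_t,\qquad \mathbf x_t=\sum_nw^n\mathbf x_t^n, \tag{1}$$
where $\mathbf n_t$ is noise. The transmit power, divided by the limit $\bar P^n$, is $p_t^n=p^n(\mathbf x_t^n;\mathbf h_t^n)$, where
$$p^n(\mathbf x;\mathbf h)=\sum_{i=1}^d\mathbf a^n(\mathbf h)[i]\,\mathbf x[i]^2,\qquad \mathbf a^n(\mathbf h)[i]=\frac{(w^n)^2}{\lambda^2\bar P^n|\mathbf h[i]|^2}. \tag{2}$$
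An algorithm is *local* if $\mathbf x_t^n$ depends only on the channels and losses seen so far by device $n$, the earlier broadcasts, and an independent, possibly shared, random seed.

We consider two alternative settings. The first is that of [1]. The second covers Rayleigh fading and Gaussian noise, which the first excludes.

**Assumption 2 (bounded setting).** There are constants $\Gamma\ge1$ and $\rho>0$ such that $p^n(\cdot\,;\mathbf h_t^n)\le\Gamma$ on $\mathcal X$ and $\|\mathbf n_t\|\le\rho$. The noise is otherwise arbitrary, and channels may be correlated across devices.

**Assumption 3 (independent setting).** The channels $\mathbf h_t^1,\dots,\mathbf h_t^N$ are independent. The noise is i.i.d., independent of the channels and losses, and $\mathbb E\|\mathbf n_t\|<\infty$.

### C. Problem Formulation

Over $T$ iterations, the problem of [1] is
$$\mathbf{P1}:\quad\min\ \mathcal L_T=\frac1T\sum_{t=1}^T\mathbb EF(\hat{\mathbf x}_t)\quad\text{s.t.}\quad\frac1T\sum_{t=1}^T\mathbb Ep_t^n\le1,\ \ \forall n.$$
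Our local models never depend on the current batch, so our upper bounds also hold with $f_t$ in place of $F$. Our algorithms satisfy, on every sample path, the stronger constraint
$$\sum_{t=1}^\tau p_t^n\le\tau,\quad\forall\tau,\ \forall n. \tag{3}$$

The proofs in [1] compare with a stationary global model that meets all $N$ constraints. Accordingly, let $f^\star$ be the infimum of $\mathbb EF(\mathbf x_t^\star)$ over randomized functions $\mathbf x_t^\star\in\mathcal X$ of $\mathbf h_t$ with $\mathbb Ep^n(\mathbf x_t^\star;\mathbf h_t^n)\le1$ for all $n$.

Let $\mathcal P^n$ be the set of measurable policies $\boldsymbol\pi$, mapping channel states to $\mathcal X$, with $\mathbb Ep^n(\boldsymbol\pi(\mathbf h_t^n);\mathbf h_t^n)\le1$. Define
$$v^n=\min_{\boldsymbol\pi\in\mathcal P^n}\mathbb EF(\boldsymbol\pi(\mathbf h_t^n)),\qquad f^\circ=\min_{\{\boldsymbol\pi^n\in\mathcal P^n\}}\mathbb EF\Big(\sum_nw^n\boldsymbol\pi^n(\mathbf h_t^n)+\lambda\mathbf n_t\Big), \tag{4}$$
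the latter under Assumption 3. The minima exist because the objectives are convex and continuous on $L^2$, where $\mathcal P^n$ is convex, bounded, and closed by Fatou's lemma. The next lemma relates the benchmarks and shows that $f^\circ$ is the exact optimum of **P1** over local algorithms.

**Lemma 1.** We have $v^n\le f^\star$ for all $n$. Under Assumption 3, $f^\circ\le f^\star+D\lambda\mathbb E\|\mathbf n_t\|$, and every local algorithm feasible for **P1** has $\mathcal L_T\ge f^\circ$.

*Proof:* For a feasible $\mathbf x_t^\star$, Jensen's inequality shows that the policy $\mathbb E\{\mathbf x_t^\star|\mathbf h_t^n\}$ lies in $\mathcal P^n$ and has no larger loss. Hence $v^n\le f^\star$. Convexity and the gradient bound give $f^\circ\le\sum_nw^nv^n+D\lambda\mathbb E\|\mathbf n_t\|$.

For a feasible local algorithm, put $\boldsymbol\pi^n(\mathbf h)=\frac1T\sum_t\mathbb E\{\mathbf x_t^n|\mathbf h_t^n=\mathbf h\}$. Locality gives $\mathbb E\{\mathbf x_t^n|\mathbf h_t,\mathbf n_t\}=\mathbb E\{\mathbf x_t^n|\mathbf h_t^n\}$. By Jensen's inequality, $\boldsymbol\pi^n\in\mathcal P^n$, and the loss of these policies in (4) is at most $\mathcal L_T$. ■

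**Remark 1.** The comparator of [1] can also be read as a function of the current batches. In that case $\mathbf x_t'=\mathbb E\{\mathbf x_t^\star|\mathbf h_t\}$ is feasible, and $\mathbb E\|\mathbf x_t^\star-\mathbf x_t'\|\le2\mathbb E\|\mathbf x_t^\star-\mathbb E\mathbf x_t^\star\|\le2\Pi_T/T$. Thus $f^\star\le\mathbb Ef_t(\mathbf x_t^\star)+2D\Pi_T/T$. Under this reading our bounds gain the term $2D\Pi_T/T$, which is smaller by a factor of order $\epsilon$ than the term $2R\Pi_T/(\epsilon T)$ in [1].

## IV. Online Policy Updating with Analog Aggregation

### A. OPUAA Algorithm

By subtracting its own contribution from the broadcast, device $n$ obtains the residual
$$\mathbf r_t^n=\hat{\mathbf x}_t-w^n\mathbf x_t^n .$$
The residual tells the device what the global model would have been had its own channel been different. It can therefore update its response to every channel state at once.

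The algorithm takes a horizon $L$ and input losses $\phi_t^n$. Set $\eta=1/\sqrt L$ and $\alpha=R/(D\sqrt L)$. A virtual queue records the unspent budget and determines a multiplier:
$$Q_1^n=0,\qquad Q_{t+1}^n=Q_t^n+1-p_t^n,\qquad\mu_t^n=DR\,(\eta+e^{-\eta Q_t^n}). \tag{5}$$
For each channel state $\mathbf h$, start from $\mathbf z_0^n(\mathbf h)=\mathbf u_0^n(\mathbf h)=\mathbf 0$ and let $\mathbf z_t^n(\mathbf h)$ solve
$$\mathbf{P2}^n:\quad\min_{\mathbf x\in\mathcal X}\ \langle\mathbf u_{t-1}^n(\mathbf h),\mathbf x\rangle+\frac1{2\alpha}\|\mathbf x-\mathbf z_{t-1}^n(\mathbf h)\|^2+\mu_t^np^n(\mathbf x;\mathbf h).$$
Like the update in [1], this problem separates over entries. Its solution, the policy, and the next gradient are
$$\mathbf z_t^n(\mathbf h)=\Big[\big(\mathbf 1+2\alpha\mu_t^n\mathbf a^n(\mathbf h)\big)^{-1}\circ\big(\mathbf z_{t-1}^n(\mathbf h)-\alpha\mathbf u_{t-1}^n(\mathbf h)\big)\Big]_{\mathcal X}, \tag{6}$$
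$$\boldsymbol\pi_t^n(\mathbf h)=\begin{cases}\mathbf z_t^n(\mathbf h),&\mu_t^np^n(\mathbf z_t^n(\mathbf h);\mathbf h)\le DR,\\ \mathbf 0,&\text{otherwise,}\end{cases} \tag{7}$$
$$\mathbf u_t^n(\mathbf h)=\nabla\phi_t^n\big(w^n\boldsymbol\pi_t^n(\mathbf h)+\mathbf r_t^n\big). \tag{8}$$
The inverse, product, and projection in (6) are entry-wise.

**Algorithm 1** (OPUAA at device $n$, iteration $t$).

1. Observe $\mathbf h_t^n$ and compute $\mu_t^n$.
2. Run (6)–(8) from the start at the single state $\mathbf h=\mathbf h_t^n$, using the stored multipliers, residuals, and losses.
3. Transmit $\mathbf x_t^n=\boldsymbol\pi_t^n(\mathbf h_t^n)$.
4. Store $(\mu_t^n,\mathbf r_t^n,\phi_t^n)$ and update the queue.

The server only performs (1). Under Assumption 2 we use a *stand-alone mode*, in which (8) is replaced by $\mathbf u_t^n(\mathbf h)=\nabla\phi_t^n(\boldsymbol\pi_t^n(\mathbf h))$.

**Remark 2.** No policy is stored explicitly. However, iteration $t$ takes $t-1$ gradient evaluations, whereas OMUAA takes one.

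### B. Performance Bounds of OPUAA

*1) Transmit power:* We omit the device index in the next two lemmas.

**Lemma 2.** On every sample path, (3) holds, and $\sum_{t=1}^\tau\mu_t(1-p_t)\le3DR\sqrt L$ for all $\tau\le L$.

*Proof:* Let $q_t=e^{-\eta Q_t}$. The gate (7) gives $p_t\le1/(\eta+q_t)$. If $Q_t\ge0$, then
$$(1+Q_t)(\eta+q_t)\ge\eta Q_t+e^{-\eta Q_t}\ge1.$$
Hence $p_t\le1+Q_t$ and $Q_{t+1}\ge0$. By induction the queue is never negative, which is (3).

We now have $\eta p_t\le1$, $q_tp_t\le1$, and $q_t\le1$. Since $e^y\le1+y+y^2$ for $y\le1$,
$$q_{t+1}=q_te^{\eta(p_t-1)}\le q_t+\eta q_t(p_t-1)+\eta^2(p_t+1),$$
where we used $q_t(p_t-1)^2\le q_tp_t^2+q_t\le p_t+1$. Rearranging gives
$$(\eta+q_t)(1-p_t)\le\frac{q_t-q_{t+1}}\eta+2\eta .$$
The right side sums to at most $1/\eta+2\eta L=3\sqrt L$. ■

*2) Training loss:* We first bound the regret at each fixed channel state.

**Lemma 3.** On every sample path, for all $\mathbf h$, all $\mathbf y\in\mathcal X$, and all $\tau\le L$,
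$$\sum_{t=1}^\tau\Big[\langle\mathbf u_t(\mathbf h),\boldsymbol\pi_t(\mathbf h)-\mathbf y\rangle+\mu_t\big(p(\boldsymbol\pi_t(\mathbf h);\mathbf h)-p(\mathbf y;\mathbf h)\big)\Big]\le DR\sqrt L. \tag{9}$$

*Proof:* Suppress $\mathbf h$. If the gate replaces $\mathbf z_t$ by $\mathbf 0$, then $\langle\mathbf u_t,\mathbf z_t\rangle+\mu_tp(\mathbf z_t)\ge-DR+DR=0$. So it suffices to prove (9) with $\mathbf z_t$ in place of $\boldsymbol\pi_t$. Strong convexity of $\mathbf{P2}^n$ gives
$$\langle\mathbf u_{t-1},\mathbf z_t-\mathbf y\rangle+\mu_t(p(\mathbf z_t)-p(\mathbf y))\le\frac{\|\mathbf y-\mathbf z_{t-1}\|^2-\|\mathbf y-\mathbf z_t\|^2-\|\mathbf z_t-\mathbf z_{t-1}\|^2}{2\alpha}.$$
Add $\langle\mathbf u_{t-1},\mathbf z_{t-1}-\mathbf z_t\rangle\le\frac\alpha2\|\mathbf u_{t-1}\|^2+\frac1{2\alpha}\|\mathbf z_t-\mathbf z_{t-1}\|^2$ and sum over $t\le\tau$. Then add $\langle\mathbf u_\tau,\mathbf z_\tau-\mathbf y\rangle\le\frac\alpha2D^2+\frac1{2\alpha}\|\mathbf y-\mathbf z_\tau\|^2$. Since $\mathbf u_0=\mathbf z_0=\mathbf 0$, the total is at most $R^2/(2\alpha)+\alpha D^2\tau/2\le DR\sqrt L$. ■

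**Theorem 1.** Let the inputs $\phi_t^n$ satisfy Assumption 1 in place of $f_t^n$, with the same mean $\Phi$ for all $n$. Let $\boldsymbol\pi^n\in\mathcal P^n$ and $\tau\le L$. Under Assumption 3,
$$\sum_{t=1}^\tau\mathbb E\Big\{\Phi(\hat{\mathbf x}_t)-\Phi\Big(\sum_nw^n\boldsymbol\pi^n(\mathbf h_t^n)+\lambda\mathbf n_t\Big)\Big\}\le4DR\sqrt L. \tag{10}$$
In stand-alone mode, without Assumption 2 or 3, every device satisfies
$$\sum_{t=1}^\tau\mathbb E\{\Phi(\mathbf x_t^n)-\Phi(\boldsymbol\pi^n(\mathbf h_t^n))\}\le4DR\sqrt L. \tag{11}$$

*Proof:* Fix $n$, and let $\mathbf h'$ be a copy of $\mathbf h_1^n$ that is independent of everything else. Apply (9) with $\mathbf h=\mathbf h'$ and $\mathbf y=\boldsymbol\pi^n(\mathbf h')$, and take expectations.

The history before iteration $t$ determines $\mu_t^n$ and all the policies $\boldsymbol\pi_t^m$. Also,
$$\mathbf r_t^n=\sum_{m\ne n}w^m\boldsymbol\pi_t^m(\mathbf h_t^m)+\lambda\mathbf n_t .$$
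By Assumption 3, $\mathbf h_t^n$ is therefore independent of the triple formed by the history, $\mathbf r_t^n$, and $\phi_t^n$. So we may replace $\mathbf h'$ by $\mathbf h_t^n$ in the expectation of the $t$-th summand.

After this replacement, the gradient is $\mathbf u_t^n(\mathbf h_t^n)=\nabla\phi_t^n(\hat{\mathbf x}_t)$. Its mean given the history, $\mathbf h_t$, and $\mathbf n_t$ is $\nabla\Phi(\hat{\mathbf x}_t)$. Moreover, $\mathbb E\{\mu_t^np^n(\boldsymbol\pi^n(\mathbf h_t^n);\mathbf h_t^n)\}\le\mathbb E\mu_t^n$. With Lemma 2, we obtain
$$\sum_{t=1}^\tau\mathbb E\langle\nabla\Phi(\hat{\mathbf x}_t),\mathbf x_t^n-\boldsymbol\pi^n(\mathbf h_t^n)\rangle\le DR\sqrt L+\mathbb E\sum_{t=1}^\tau\mu_t^n(1-p_t^n)\le4DR\sqrt L.$$
Multiplying by $w^n$, summing over $n$, and using convexity of $\Phi$ proves (10).

This argument uses no relation between $\mathbf a^n$ and $w^n$ or $\lambda$. In stand-alone mode, device $n$ runs the algorithm of a noiseless one-device system with power function $p^n$. Hence (11) is a special case of (10). ■

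Taking $\phi_t^n=f_t^n$ and $L=T$, and using Lemma 1 and convexity in the bounded setting, gives the following.

**Corollary 1.** Suppose $F^1=\dots=F^N$. Then OPUAA satisfies (3), and
$$\mathcal L_T\le f^\circ+\frac{4DR}{\sqrt T}\ \ \text{(Assumption 3)},\qquad\mathcal L_T\le f^\star+\frac{4DR}{\sqrt T}+D\lambda\rho\ \ \text{(Assumption 2)}.$$

## V. Online Policy Updating with Loss Sharing

When the $F^n$ differ, the devices need a common input loss. They build one by sending short descriptions of their empirical losses through (1). No side channel is used, and every iteration counts toward both loss and power.

### A. OPUAA-LS Algorithm

Let $\bar\phi(\mathbf x)=\mathbb E_{\mathbf n_t}\phi(\mathbf x+\lambda\mathbf n_t)$ under Assumption 3, and $\bar\phi=\phi$ under Assumption 2. Define the seminorm
$$\|\phi\|_\circ=\sup_{\mathbf x\in\mathcal X}|\bar\phi(\mathbf x)-\bar\phi(\mathbf 0)|.$$
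Let $\mathcal C$ be a known convex set of convex, differentiable, $D$-Lipschitz functions that contains every $f_t^n$. It may be the set of all such functions. For each $H$, the devices agree on a codebook of $2^H$ members of $\mathcal C$. Let $\xi(H)$ be its covering radius for $\mathcal C$ in $\|\cdot\|_\circ$.

**Algorithm 2** (OPUAA-LS, epoch $k=0,1,\dots$).

1. If $k\le1$, set $\phi_k=0$ and go to step 4.
2. Each device averages its first $2^{k-2}$ batch losses and signals the index of the nearest codeword in the $H_k$-bit codebook.
3. Each device decodes all $N$ indices, including its own, from the broadcasts. The $w^n$-weighted sum of the decoded codewords is $\phi_k$.
4. *Training phase:* restart Algorithm 1 with $L=2^k$ and the constant input $\phi_k$, and run it for $2^k$ iterations.

All devices use the same $\phi_k$, even after a decoding error. Let $G_k$ be the average of $f_1,\dots,f_{2^{k-2}}$. Then $\|\phi_k-G_k\|_\circ\le\xi(H_k)$ if decoding is correct, and $\|\phi_k-G_k\|_\circ\le2DR$ always.

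*1) Signaling under Assumption 2:* As in [1], set $\lambda=\epsilon^2$. With $w_{\min}=\min_nw^n$, let
$$b=\Big\lfloor\log_2\frac1{3\epsilon\rho}\Big\rfloor,\qquad\beta=\frac{\Gamma\epsilon^2}{(w_{\min}x_{\max})^2}.$$
We take $\epsilon\le1/2$ small enough that $b\ge1$ and $\beta\le1$.

The indices for epoch $k$ are embedded in the training phase of epoch $k-1$. That phase starts after $2^{k-1}-1\ge2^{k-2}$ iterations, so the required batches are available. The devices take turns sending one $b$-bit symbol per iteration, which gives $H_k=b\lfloor2^{k-1}/N\rfloor$.

Each device runs Algorithm 1 internally in stand-alone mode, charging its queue for the internal output $\tilde{\mathbf x}_t^n$. It transmits $(1-\beta)\tilde{\mathbf x}_t^n$, with the first entry $y$ replaced by the unique $y'$ such that
$$w^ny'\in\epsilon(\mathbb Z+j2^{-b}),\qquad y'\in\begin{cases}(y-\epsilon/w^n,\ y],&y\ge0,\\ [y,\ y+\epsilon/w^n),&y<0.\end{cases} \tag{12}$$
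Here $j\in\{0,\dots,2^b-1\}$ is the symbol if the device has the turn, and $j=0$ otherwise. Decoding rounds $\hat{\mathbf x}_t[1]$ to $\epsilon2^{-b}\mathbb Z$ and reduces modulo $\epsilon$.

*2) Signaling under Assumption 3:* The bits are sent one at a time just before the training phase, while the other devices transmit $\mathbf 0$. To send a sign $\pm$, device $n$ transmits the model with first entry $\pm A_t^n$ and all other entries zero, where
$$A_t^n=\min\{x_{\max},\ \mathbf a^n(\mathbf h_t^n)[1]^{-1/2}\}.$$
Each bit is repeated $K=2\lceil\ln^2T\rceil+1$ times and decoded by a majority vote on the signs of $\hat{\mathbf x}_t[1]$. All epochs use the length $H_k=H$ given by Lemma 4(iii) below.

### B. Performance Bounds of OPUAA-LS

Call $\mathcal C$ *smooth* if the partial derivatives of its members, of orders $1$ to $\lceil d/2\rceil$, are uniformly bounded on $\mathcal X$. This holds for multinomial logistic regression with bounded features. In this subsection $T\ge2$.

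**Lemma 4.** The codebooks can be chosen so that:

(i) under Assumption 2, $\xi(H)=\mathcal O(H^{-2/d})$;

(ii) under Assumption 2 with smooth $\mathcal C$, $\xi(H)=\mathcal O(H^{-1/2})$;

(iii) under Assumption 3 with $\lambda\mathbf n_t\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ and $\sigma>0$, $\xi(H)\le DR/T$ for some $H=\mathcal O(\ln^{d+1}T)$.

*Proof:* On a $d$-dimensional cube, the logarithm of the sup-norm covering number at radius $\xi$ is $\mathcal O(\xi^{-d/2})$ for uniformly bounded, uniformly Lipschitz convex functions [18]. It is $\mathcal O(\xi^{-d/s})$ for functions with uniformly bounded derivatives up to order $s$ [19]. Apply these results to $\phi-\phi(\mathbf 0)$. Moving the centers into $\mathcal C$ at most doubles the radius, so (i) and (ii) follow.

For (iii), let $\xi=DR/T$. Expand $\mathbf z\mapsto\phi(\sigma\mathbf z)-\phi(\mathbf 0)$ in the orthonormal Hermite basis of the standard Gaussian measure, with coefficients $c_\kappa$ indexed by multi-indices $\kappa$. Then $\sum_\kappa c_\kappa^2\le A^2$, where $A=D\sigma\sqrt d$. Put $S=R^2/\sigma^2$. For $\mathbf x\in\mathcal X$, the Hermite generating function and the multinomial theorem give
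$$\bar\phi(\mathbf x)-\bar\phi(\mathbf 0)=\sum_{\kappa\ne0}c_\kappa\frac{(\mathbf x/\sigma)^\kappa}{\sqrt{\kappa!}},\qquad\sum_{|\kappa|=j}\frac{(\mathbf x/\sigma)^{2\kappa}}{\kappa!}\le\frac{S^j}{j!}.$$
Let $q=\lceil\max\{2eS,\,2\log_2(4A/\xi)\}\rceil$. For $j>q$ we have $S^j/j!\le2^{-j}$. By Cauchy–Schwarz, the terms of degree above $q$ contribute at most $A2^{-q/2}\le\xi/4$.

The other coefficients lie in a ball of radius $A$ and dimension at most $(q+1)^d$. Split this ball into at most $(1+8Ae^{S/2}/\xi)^{(q+1)^d}$ cells of diameter at most $\xi e^{-S/2}/2$. By Cauchy–Schwarz again, two functions in the same cell are within $\xi/2+2(\xi/4)=\xi$ of each other. One function from each occupied cell forms the codebook. ■

The next lemma bounds the cost of training on an empirical loss. Its proof adapts the argument of [17] from fixed models to policies.

**Lemma 5.** Under Assumption 3, the sum of $\mathbb EF(\hat{\mathbf x}_t)-f^\circ$ over all training iterations $t\le T$ is at most
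$$55DR\sqrt T+\mathcal O(DRd\ln^2T)+\sum_{k=2}^{\lfloor\log_2T\rfloor}2^{k+2}\,\mathbb E\|\phi_k-G_k\|_\circ. \tag{13}$$
Under Assumption 2, if decoding is always correct, the same bound holds for $\sum_{t\le T}(\mathbb EF(\tilde{\mathbf x}_t^n)-v^n)$, for each $n$.

*Proof:* As in Theorem 1, the second claim is the noiseless one-device case of the argument for the first. Fix $k\ge2$, and write $m=2^{k-2}$ and $G=G_k$. For $\mathbf y\in\mathcal X$, define
$$\Delta(\mathbf y)=\sup_{\mathbf x\in\mathcal X}\Big\{\tfrac12\big[\bar F(\mathbf x)-\bar F(\mathbf y)+\langle\nabla\bar F(\mathbf y),\mathbf x-\mathbf y\rangle\big]-\big[\bar G(\mathbf x)-\bar G(\mathbf y)\big]\Big\}.$$
We first show that, for each fixed $\mathbf y$,
$$\mathbb E\Delta(\mathbf y)\le\frac{2DR}{\sqrt m}+\frac{DR(4d\ln m+3)}m. \tag{14}$$
Let $B_t(\mathbf x)=\bar f_t(\mathbf x)-\bar f_t(\mathbf y)-\langle\nabla\bar f_t(\mathbf y),\mathbf x-\mathbf y\rangle$. This function is $2D$-Lipschitz and takes values in $[0,4DR]$. Let $B$ be its mean and $\hat B$ its average over $t\le m$. The expression in braces equals
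$$\langle\nabla\bar F(\mathbf y)-\nabla\bar G(\mathbf y),\mathbf x-\mathbf y\rangle+\big[\tfrac12B(\mathbf x)-\hat B(\mathbf x)\big].$$
The gradient difference has second moment at most $D^2/m$, so the supremum of the first term has mean at most $2DR/\sqrt m$.

For the second term, $e^{-z}\le1-z/2$ on $[0,1]$ and independence give
$$\mathbb E\exp\Big(\frac{m}{4DR}\big[\tfrac12B(\mathbf x)-\hat B(\mathbf x)\big]\Big)\le1 .$$
Its maximum over a grid of $m^d$ points therefore has mean at most $4DRd\ln m/m$. The regular grid has covering radius $R/m$, and the term is $3D$-Lipschitz. This proves (14).

Let $\{\boldsymbol\pi^n\}$ attain $f^\circ$, and put $\mathbf y_t=\sum_nw^n\boldsymbol\pi^n(\mathbf h_t^n)$. The definitions of $\Delta$ and $\|\cdot\|_\circ$ give
$$\bar F(\mathbf x_t)-\bar F(\mathbf y_t)\le2\big[\bar\phi_k(\mathbf x_t)-\bar\phi_k(\mathbf y_t)\big]+4\|\phi_k-G\|_\circ+2\Delta(\mathbf y_t)-\langle\nabla\bar F(\mathbf y_t),\mathbf x_t-\mathbf y_t\rangle.$$
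Take expectations, and sum over the $\tau\le2^k$ training iterations of epoch $k$ that occur by time $T$.

- Conditioned on the history before the phase, $\phi_k$ is fixed. By Theorem 1, the first term contributes at most $8DR\,2^{k/2}$.
- Since $\mathbf y_t$ is independent of $G$, (14) bounds the contribution of the third term by $8DR\,2^{k/2}+8DR(4dk+3)$.
- By Lemma 2 and Jensen's inequality, the averaged policies $\mathbf h\mapsto\frac1\tau\sum_t\mathbb E\boldsymbol\pi_t^n(\mathbf h)$ lie in $\mathcal P^n$. Each $\boldsymbol\pi_t^n$ is independent of $\mathbf h_t$. Hence $\frac1\tau\sum_t\mathbb E\langle\nabla\bar F(\mathbf y_t),\mathbf x_t-\mathbf y_t\rangle$ is the derivative of the objective defining $f^\circ$, at its minimizer, in the direction of these feasible policies. It is nonnegative, so the last term can be dropped.

Only epochs with $2^k\le T$ start by time $T$, and $16\sum_{2^k\le T}2^{k/2}\le55\sqrt T$. Epochs 0 and 1 add at most $6DR$. This gives (13). ■

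We can now state the counterpart of the main results of [1]. As there, the bounds in Assumption 2 are treated as constants.

**Theorem 2.** Under Assumption 2 with $\lambda=\epsilon^2$, OPUAA-LS satisfies (3), and
$$\mathcal L_T\le f^\star+\mathcal O(\epsilon),\qquad\forall\,T\ge\frac1{\epsilon^2}+\frac{\epsilon^{-d/2}}{\ln(1/\epsilon)}. \tag{15}$$
If $\mathcal C$ is smooth, the same gap holds for all $T\ge\epsilon^{-2}$. The constants depend only on $d,D,R,\rho,\Gamma$, the weights, and, in the smooth case, the derivative bounds.

*Proof:* By (12), $|y'|\le\max\{|y|,\epsilon/w^n\}\le x_{\max}$, so $\mathbf x_t^n\in\mathcal X$. Assumption 2 gives $\mathbf a^n(\mathbf h_t^n)[1]\le\Gamma/x_{\max}^2$. Hence
$$p_t^n\le(1-\beta)\,p^n(\tilde{\mathbf x}_t^n;\mathbf h_t^n)+\beta .$$
Applying Lemma 2 in each epoch proves (3).

The entry $\mathbf x_t[1]$ lies in $\epsilon(\mathbb Z+j2^{-b})$, where $j$ is the current symbol. Since $\epsilon2^{-b}\ge3\lambda\rho$, decoding is always correct. Furthermore,
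$$\Big\|\hat{\mathbf x}_t-\sum_nw^n\tilde{\mathbf x}_t^n\Big\|\le\beta R+N\epsilon+\lambda\rho=\mathcal O(\epsilon).$$
Thus $F(\hat{\mathbf x}_t)\le\sum_nw^nF(\tilde{\mathbf x}_t^n)+\mathcal O(\epsilon)$. Lemmas 1 and 5 now give
$$\mathcal L_T-f^\star\le\mathcal O\Big(\epsilon+\frac1{\sqrt T}+\frac1T\sum_{k=2}^{\lfloor\log_2T\rfloor}2^k\xi(H_k)\Big).$$
Epochs with $2^{k-1}<N$ contribute $\mathcal O(1)$ to the sum. For the others, $H_k\ge b2^{k-2}/N$. If $d\le4$ or $\mathcal C$ is smooth, Lemma 4 shows that the sum is $\mathcal O(\sqrt T)$. If $d\ge5$, it is $\mathcal O(1+T(bT)^{-2/d})$. Since $b=\Theta(\ln(1/\epsilon))$, both claims follow. ■

With Gaussian noise, the factor $\lambda$ need not shrink and the channels need not be bounded.

**Theorem 3.** Let Assumption 3 hold with $\lambda\mathbf n_t\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ for a known $\sigma>0$. Then OPUAA-LS satisfies (3), and
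$$\mathcal L_T\le f^\circ+\frac{55DR}{\sqrt T}+\frac{C\ln^{d+4}T}T, \tag{16}$$
where $C$ depends on the system parameters and channel distributions, but not on $T$ or the data distributions.

*Proof:* A signaling iteration has $p_t^n\le1$, and each training phase obeys Lemma 2. This proves (3).

Given the transmitted bit, its $K$ votes are independent. Each is correct with probability $\Pr\{w^nA_t^n+\lambda\mathbf n_t[1]>0\}$. Since $A_t^n>0$, this is at least $\frac12+\delta$ for some $\delta>0$ that does not depend on $T$. By Hoeffding's inequality, an epoch has a decoding error with probability at most $NHe^{-2\delta^2K}$. The last sum in (13) is therefore at most
$$8T\Big(\frac{DR}T+2DR\,NHe^{-2\delta^2K}\Big)=\mathcal O(1).$$
There are at most $NHK\log_2T=\mathcal O(\ln^{d+4}T)$ signaling iterations. Each has excess loss at most $2DR$, because $f^\circ\ge\min_{\mathcal X}\bar F$. Adding these to (13) proves (16). ■

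**Remark 3.** OPUAA-LS establishes what is achievable, but it is not computationally efficient, and it reveals an approximation of each local loss. Its constants grow rapidly with $d$. For heterogeneous data in high dimension with very small $\Pi_T$, the bounds of [1] can still be better at moderate $T$.

## VI. Lower Bounds

The bounds below apply to all local algorithms, including those that violate the power constraints. Let $V=\max_n\big[\frac1T\sum_t\mathbb Ep_t^n-1\big]_+$. Part (a) is the classical statistical bound [22], included for completeness.

**Theorem 4.** Fix any local algorithm.

(a) For every $T$, in either setting, some instance with $F^1=\dots=F^N$ has optimality gap at least $DR/(8\sqrt T)$.

(b) Let $N=2$, $w^1=w^2=\frac12$, $R=1$, $D=2$, $d\ge2$, and $0<\nu\le\epsilon\le10^{-4}$. Suppose
$$T\le\frac{(800\sqrt\epsilon)^{-d}}{4d\ln(1+1/\nu)}. \tag{17}$$
Then $\mathcal L_T-f^\star+V\ge\epsilon$ on some instance of Assumption 2 with $\Gamma=9$ and $\lambda\rho=\nu$. Also, $\mathcal L_T-f^\circ+V\ge\epsilon$ on some instance of Assumption 3 with $\lambda\mathbf n_t\sim\mathcal N(\mathbf 0,\nu^2\mathbf I/d)$.

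*Proof of (a):* Take zero-mean noise and static channels with $p^n\le1$ on $\mathcal X$. Let $f_t^n(\mathbf x)=D\zeta_t\langle\mathbf 1,\mathbf x\rangle/\sqrt d$ for all $n$. The $\zeta_t$ are i.i.d. signs with mean $\theta\gamma$, where $\gamma=1/(4\sqrt T)$ and $\theta$ is a uniform sign. Both benchmarks equal $-\gamma DR$.

The two laws of $(\zeta_t)_{t\le T}$ have relative entropy at most $4T\gamma^2=1/4$, so their total variation distance is below $1/2$. Hence $\mathbb E\{\theta\langle\mathbf 1,\mathbf x_t\rangle\}/\sqrt d\ge-R/2$. The gap averaged over $\theta$ is thus at least $\gamma DR/2$. ■

*Proof of (b):* We hide one sign per channel state in the loss of device 2, so that device 1 must learn many of these signs from the broadcasts.

*Step 1: Channel states.* Let $c=x_{\max}=d^{-1/2}$ and $s=8\sqrt\epsilon<1/6$. Let $\mathbf v_1,\dots,\mathbf v_M$ be a maximal $8s$-separated subset of $[c/3,2c/3]^d$. A ball of radius $r$ has volume at most $(2\pi e/d)^{d/2}r^d$, so
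$$M\ge(24\sqrt{2\pi e}\,s)^{-d}\ge(800\sqrt\epsilon)^{-d}.$$
Define $\mathbf a_j[i]=(c-\mathbf v_j[i])/\mathbf v_j[i]\in[\frac12,2]$ and $P_j(\mathbf x)=\frac12\sum_i\mathbf a_j[i]\mathbf x[i]^2$. Then $P_j\le1$ on $\mathcal X$ and $P_j(\mathbf v_j)\ge1/9$.

Let $\mathbf e_j$ be a vertex of the polytope $\{\mathbf e\in\mathcal X:\langle\mathbf e,c\mathbf 1-\mathbf v_j\rangle=0\}$. At least $d-1$ of its entries equal $\pm c$, so $\frac12\le\|\mathbf e_j\|^2\le1$. For $\boldsymbol\theta\in\{\pm1\}^M$, put $\mathbf y_j=\mathbf v_j+\theta_js\mathbf e_j\in[0,c]^d$.

By the choice of $\mathbf e_j$, $P_j(\mathbf y_j)=P_j(\mathbf v_j)+s^2P_j(\mathbf e_j)$. Therefore $\bar p=\frac1M\sum_jP_j(\mathbf y_j)$ lies in $[\frac19,1]$ and does not depend on $\boldsymbol\theta$. Let the states $J_t$ be i.i.d. uniform on $\{1,\dots,M\}$. Choose the channel of device 1 in state $j$ so that its normalized power is $P_j/\bar p\le9$. Distinct states have distinct channels, and the policy $j\mapsto\mathbf y_j$ is feasible.

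*Step 2: The loss.* Let $\psi(\mathbf x)=\frac12\|\mathbf x-c\mathbf 1\|^2$ and
$$\ell_j(\mathbf x)=\psi(\mathbf v_j)-\langle\mathbf a_j\circ\mathbf y_j,\mathbf x-\mathbf v_j\rangle .$$
The slope of $\ell_j$ is entry-wise nonpositive and lies within $2s$ of $\nabla\psi(\mathbf v_j)$. In particular, its norm is at most $2/3+2s\le1$. With $r=\|\mathbf x-\mathbf v_j\|$,
$$\big|\ell_j(\mathbf x)-\psi(\mathbf x)+r^2/2\big|\le2sr.$$
So $\ell_j\ge\psi-6s^2$ when $r\le2s$, and $\ell_j\le\psi-6s^2$ when $r\ge6s$. By separation, $\max_i\ell_i=\ell_j$ within distance $s$ of $\mathbf y_j$.

Let $\Psi$ be the convolution of $\max_i\ell_i$ with a smooth symmetric probability density supported in the ball of radius $s$. Then $\Psi$ is convex, differentiable, and 1-Lipschitz, with $\Psi\ge\ell_j$ and $\Psi(\mathbf y_j)=\ell_j(\mathbf y_j)$.

The function $\ell_j+P_j$ is $\frac12$-strongly convex and has zero gradient at $\mathbf y_j$. Thus
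$$\ell_j(\mathbf x)+P_j(\mathbf x)\ge\Psi(\mathbf y_j)+P_j(\mathbf y_j)+\tfrac14\|\mathbf x-\mathbf y_j\|^2.$$
Put $\Psi_0=\frac1M\sum_j\Psi(\mathbf y_j)$ and $\mathcal E^n=\frac1T\sum_t\mathbb E\|\mathbf x_t^n-\mathbf y_{J_t}\|^2$. For any device $n$ with the channel of Step 1, averaging and $\bar p\le1$ give
$$\frac1T\sum_t\mathbb E\ell_{J_t}(\mathbf x_t^n)\ge\Psi_0-V+\tfrac14\mathcal E^n. \tag{18}$$

*Step 3: The instances.* In both instances, $f_t^1=0$ and the noise is i.i.d. with zero mean, independent of the states.

For Assumption 2, give device 2 the same normalized power function as device 1. Let $f_t^2=2\Psi$, and let $\lambda\mathbf n_t$ be uniform on $\nu\mathcal X$. Then $F=\Psi$ and $f^\star\le\Psi_0$. Also $\mathbb EF(\hat{\mathbf x}_t)\ge\frac12\sum_n\mathbb E\ell_{J_t}(\mathbf x_t^n)$. By (18), $\mathcal L_T-f^\star+V\ge\mathcal E^1/8$.

For Assumption 3, give device 2 a static channel with $p^2\le1$ on $\mathcal X$, and let $f_t^2(\mathbf x)=\Psi(2\mathbf x-c\mathbf 1)$. The policies $\mathbf y_{J_t}$ and $c\mathbf 1$ show that $f^\circ\le\Psi_0/2+\nu$. Since the slopes are nonpositive,
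$$\mathbb EF(\hat{\mathbf x}_t)\ge\tfrac12\mathbb E\ell_{J_t}(\mathbf x_t^1+\mathbf x_t^2-c\mathbf 1)\ge\tfrac12\mathbb E\ell_{J_t}(\mathbf x_t^1).$$
By (18), $\mathcal L_T-f^\circ+V\ge\mathcal E^1/8-\nu$.

In both cases it remains to find $\boldsymbol\theta$ with $\mathcal E^1\ge16\epsilon$.

*Step 4: Information.* Draw $\boldsymbol\theta$ uniformly. Let $W_t$ consist of the random seed and the states and broadcasts before iteration $t$. For either noise distribution, the differential entropy of a broadcast exceeds that of the noise by at most $C_0=d\ln(1+1/\nu)$. For uniform noise this holds because $\hat{\mathbf x}_t\in(1+\nu)\mathcal X$. For Gaussian noise it holds because $\mathbb E\|\hat{\mathbf x}_t\|^2\le1+\nu^2$. Independence of the signs, the chain rule, and (17) give
$$\sum_jI(\theta_j;W_t)\le I(\boldsymbol\theta;W_t)\le TC_0\le M/4.$$
By Pinsker's inequality, any estimate of $\theta_j$ from $W_t$ has mean squared error at least
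$$1-\mathbb E\big\{(\mathbb E\{\theta_j|W_t\})^2\big\}\ge1-2I(\theta_j;W_t).$$
The model $\mathbf x_t^1$ is a function of $(W_t,J_t)$, and $J_t$ is independent of $(\boldsymbol\theta,W_t)$. In state $j$, the quantity $\hat\theta_j=\langle\mathbf x_t^1-\mathbf v_j,\mathbf e_j\rangle/(s\|\mathbf e_j\|^2)$ is therefore such an estimate. Projecting onto $\mathbf e_j$ gives $\|\mathbf x_t^1-\mathbf y_j\|^2\ge\frac{s^2}2(\hat\theta_j-\theta_j)^2$. Hence
$$\mathbb E\|\mathbf x_t^1-\mathbf y_{J_t}\|^2\ge\frac{s^2}{2M}\sum_j\big(1-2I(\theta_j;W_t)\big)\ge\frac{s^2}4=16\epsilon .$$
Averaging over $t$ shows that some $\boldsymbol\theta$ has $\mathcal E^1\ge16\epsilon$. ■

Apply part (b) with $\nu=\rho\epsilon^2$ and with any fixed multiple of $\epsilon$ as the accuracy. Together with part (a) and Theorem 2, this determines the convergence time.

**Corollary 2.** Fix $d\ge2$ and $\rho>0$, take $N,w^n,R,D,\Gamma$ as in Theorem 4(b), and let Assumption 2 hold with $\lambda=\epsilon^2$. As $\epsilon\to0$, the worst-case time that the best local algorithm needs to reach $\mathcal O(\epsilon)$ gap and $\mathcal O(\epsilon)$ violation is
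$$\Theta\Big(\frac1{\epsilon^2}+\frac{\epsilon^{-d/2}}{\ln(1/\epsilon)}\Big).$$

Part (a) also shows that the $DR/\sqrt T$ terms in Corollary 1 and Theorem 3 are optimal up to absolute constants. Part (b), with $\nu=\epsilon=10^{-7}$, shows that under Gaussian noise no algorithm avoids a transient exponential in $d$ for general heterogeneous convex losses.

## VII. Conclusions

Joint model training and analog aggregation can converge to the channel-adaptive optimum under i.i.d. fading, with no variation terms in the bound and no power violation at any time. The key step is to learn a policy over channel states, using each broadcast to update the response to all states. We determined the optimal order of the convergence time in the setting of [1], and obtained the optimal $1/\sqrt T$ rate under Gaussian noise and unbounded fading. The results are theoretical and have not been tested numerically. An efficient form of loss sharing for structured losses, such as logistic regression, remains open.
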